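# Hub Synthesis with Many Concepts and Bounded Overlap

Claude

*Autonomous unpublished manuscript*

*There are more things in heaven and earth, Horatio, than are dreamt of in your philosophy.*
— William Shakespeare, *Hamlet. Act i. Sc. 5.*

*"The question is," said Alice, "whether you can make words mean so many different things."*
— Lewis Carroll, *Through the Looking-Glass. Ch. 6.*

## Abstract

We study web search in the model of Achlioptas, Fiat, Karlin and McSherry, where links, text and queries arise from $k$ latent concepts. Their guarantee needs a dense web and queries whose length grows with $k$. We remove both requirements, assuming that each page and each term involves a bounded number of concepts and that an $\ell_1$ condition number is bounded. A polynomial-time algorithm then computes authority scores to small relative $\ell_1$ error once the average degree, page length, term frequency and query length exceed a constant. The guarantee covers every topic made of a bounded number of concepts, provided they avoid an exceptional set that generates a small fraction of the links. The constant does not depend on the number of pages, terms or concepts, and the concepts may have arbitrarily different sizes.

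Our main tool needs no conditioning. If a matrix with entries in $[0,1]$ has nonnegative factors with at most $s$ nonzeros per row, then it can be estimated to any fixed relative $\ell_1$ error from $s^2\min\{s,\log n\}\,\mathrm{polylog}(s)$ observations per row and column, whatever its rank. Under the planted biclique conjecture, no polynomial-time algorithm improves this by a power of $s$.

## 1. Introduction

Achlioptas, Fiat, Karlin and McSherry [1] combined Kleinberg's hubs and authorities [15] with latent semantic analysis [8], and obtained a model in which a search query has a correct answer. Their algorithm *SP* finds that answer by synthesizing a hub: a signed combination of pages that has no incoming links and whose text matches the query. The outgoing links of this combination give the authority scores.

Three features of the web lie outside their theorem.

1. The web is sparse. The theorem needs singular values much larger than $\sqrt n$, where $n$ is the number of pages. Bounded degrees give bounded singular values.
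2. Queries are short. The theorem needs many more query terms than there are concepts in the whole web.
3. Concepts are numerous and come in all sizes. A narrow subject disappears in a low-rank approximation of the whole web.

The authors raise the third difficulty in their closing section, and propose a recursive heuristic for it without analysis.

Although the web has many concepts, a single page treats only a few of them, and a single word has only a few meanings. We show that this local count $s$ can take the place of the global count $k$. When $s$ and a condition number are bounded, constant average degree and constant query length suffice for all concepts outside a set of small total weight. This holds even if $k$ is proportional to $n$.

### 1.1. Overview and Discussion

Our algorithm, *MS* (for *Many Scales*), has three tasks.

1. Estimate the expected link and text matrices from sparse data.
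2. Separate hub text from authority text by synthesizing a pure hub for each page.
3. Translate terms into authority scores, in such a way that the unintended meanings of a few query terms can be removed.

None of the steps identifies the concepts, which our assumptions do not determine. We do not assume that memberships are random, that any term has only one meaning, or that any page treats only one concept.

The first task is solved by a general estimation theorem (Theorem 3.2), which also applies to topic models and to overlapping communities. Theorem 3.3 gives a conditional lower bound for its dependence on $s$. The third task cannot be solved by a linear map such as *SP*: linear maps may need $\Omega(k)$ query terms even when each term has two meanings (Section 4.2).

### 1.2. Additional Related Work

The closest estimation result we know is that of Jain and Orlitsky [14], improving on Huang et al. [13]. They learn a rank-$k$ matrix to relative $\ell_1$ error $O(\zeta)$ from $O(k\zeta^{-2}\log^2(k/\zeta))$ observations per row, and show that $\Omega(k\zeta^{-2})$ are needed in general. For sparse nonnegative factors, our bound has no dependence on $k$. Theirs is better when $s$ is comparable to $k$, and allows signed factors.

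Arora et al. [5] recover communities of bounded overlap. Their main results concern dense communities, and their general algorithm for widely differing sizes takes quasipolynomial time. Other algorithms for recovering latent structure assume random memberships [2, 12], disjoint communities [7, 11], or anchor words [4].

Left inverses of small $\ell_1$ norm were used for mixture models by Kleinberg and Sandler [16]. Arora et al. [3] combine such an inverse with thresholding to infer a sparse topic from a short document when the topic matrix is known. Our query step adapts that idea to a setting where the concepts are unknown and cannot serve as coordinates.

Our use of Grothendieck's inequality follows Srebro and Shraibman [19] and Guédon and Vershynin [11]. Our first convex program is a semidefinite version of excess mass estimation [18]. The lower bound uses graph cloning, as in [6].

### 1.3. Organization of the Paper

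Section 2 recalls the model and states our assumptions. Section 3 gives the algorithm and the theorems. Section 4 discusses limitations, linear algorithms and very short queries. The appendix proves the three theorems.

## 2. The Model

There are $n$ pages, $\ell$ terms and $k$ concepts. For a vector or matrix, $\|X\|_1$ is the sum of the absolute values of its entries. We write $\|X\|_{1\to1}$ for the largest $\ell_1$ norm of a column, so that $\|XY\|_1\le\|X\|_{1\to1}\|Y\|_1$.

### 2.1. Links, Terms and Queries

We use the model of [1]. The rows of the nonnegative $n\times k$ matrices $H$ and $A$ are the hub and authority topics of the pages. The nonnegative $\ell\times k$ matrices $S_H$ and $S_A$ give the hub and authority vocabularies of the concepts. The expected links and text are
$$W=HA^T,\qquad S=HS_H^T+AS_A^T .$$
An *instantiation* of a matrix $B$ is a random matrix with mean $B$ and independent entries in $[0,1]$. (Other bounded ranges are handled by rescaling.) We observe instantiations $\widehat W$ and $\widehat S$.

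A searcher chooses a topic $v\ge0$, which determines $q=S_Hv$. The query $\widehat q$ is independent of the web. Its entries are independent, with mean $q_i$ and variance at most $q_i$, as for Bernoulli or Poisson counts. Its expected length is $m=\|q\|_1$. The correct answer is $Av$.

For a positive diagonal matrix $D$, the parameters $(HD,AD^{-1},S_HD^{-1},S_AD,Dv)$ give the same data and the same answer. We may therefore assume that each column of $A$ sums to 1. Then:

- $\|Av\|_1=\|v\|_1$;
- the row sum $d_p$ of $H$ is the expected out-degree of page $p$;
- the column sum $N_c$ of $H$ is the expected number of links due to concept $c$.

Put $N=\sum_cN_c=\|W\|_1$, and let $\omega=\|S\|_1/N$ be the number of term occurrences per link.

### 2.2. Overlap and Conditioning

The web has *overlap* $s$ if every row of $[H|A]$ and of $[S_H|S_A]$ has at most $s$ nonzero entries.

Let $\overline H$ be $H$ with its columns scaled to sum to 1. For $\kappa\ge1$, the web is *$\kappa$-conditioned* if:

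- **(C1)** $[\overline H|A]$ has a left inverse of $1\to1$ norm at most $\kappa$;
- **(C2)** $S_H/\omega$ has a left inverse of $1\to1$ norm at most $\kappa$;
- **(C3)** for every $c$, column $c$ of $S_H$ sums to at most $\kappa\omega$, and column $c$ of $S_A$ sums to at most $\kappa\omega N_c$.

The first condition separates hubs from authorities. The second says that hub text determines the topic. The third says that no concept has a much larger share of the text than of the links. Since
$$[W^T|S]=[A|H]\begin{bmatrix}H^T&S_A^T\\0&S_H^T\end{bmatrix},$$
a finite $\kappa$ exists exactly when $[W^T|S]$ has rank $2k$, which is also assumed in [1].

The condition number need not grow with $k$. Suppose the rows of a column-stochastic matrix $X$ can be assigned to columns so that each column has at least $2/3$ of its mass on its own rows. If $R$ is the assignment matrix, then $\|I-RX\|_{1\to1}\le2/3$. So $(RX)^{-1}R$ is a left inverse of norm at most 3.

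### 2.3. Our Setting versus *SP* and Text Matching

Consider a web with bounded expected degrees, page lengths and term frequencies. Some concepts span a constant number of pages and terms, some span $\sqrt n$, and some span $n/10$. A constant-length query on a concept of the second kind matches only $O(1)$ pages in expectation, so text matching sees a vanishing part of the subject. All singular values of $W$ are $O(1)$, so the analysis of *SP* does not apply either. Theorem 3.1 is designed for such webs.

## 3. The Algorithm *MS*

The algorithm is given $s$, $\kappa$, $\omega$ and an accuracy $\varepsilon$. It does not know $k$. The proof uses $\omega$ only through (C2) and (C3), so an estimate within a factor of 2 suffices if $\kappa$ is doubled.

### 3.1. Notation and Standard Facts

Logarithms written $\log$ have base 2, and $C$ denotes a sufficiently large absolute constant. Soft thresholding, applied entrywise, is $\mathrm{soft}_h(z)=\mathrm{sign}(z)(|z|-h)_+$.

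The norm $\gamma_2(X)$ is the least $\Gamma$ such that $X_{ij}=\langle a_i,b_j\rangle$ for vectors of squared length at most $\Gamma$. Its balls are described by semidefinite constraints. We use two published inequalities.

- *Grothendieck's inequality* (see [11]). If $\gamma_2(X)\le\Gamma$, then for every real matrix $Z$ we have $\sum Z_{ij}X_{ij}\le2\Gamma\max x^TZy$, where $x,y$ range over sign vectors.
- *The contraction principle* [17, Section 4.2]. For independent uniform signs $\sigma_e$, 1-Lipschitz functions $f_e$ and a bounded set $\mathcal X$, we have $\mathbf E\sup_{x\in\mathcal X}\sum\sigma_ef_e(x_e)\le\mathbf E\sup_{x\in\mathcal X}\sum\sigma_ex_e$.

### 3.2. An Easy Special Case and Intuition

Suppose first that $W$ is a sum of blocks of one density $\rho$, with each row and column in at most $s$ blocks. Then $\gamma_2(W/\rho)\le s$, however many blocks there are. By Grothendieck's inequality, a matrix of this norm cannot fit much of the noise once the average degree exceeds a polynomial in $s$. We can therefore estimate $W$ by maximizing the likelihood over a $\gamma_2$ ball.

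This fails when the densities differ. A ball large enough for the dense blocks can fit all the noise in the sparse ones. So we first find a scale for each cell of the matrix. At each scale, a semidefinite program covers the observed links while paying for the volume it uses. Thresholding the solutions gives an *envelope* for $W$. We then maximize the likelihood relative to the envelope, using fresh data.

A similar problem arises at query time. The intended concept is supported by many query terms, while an unintended meaning is supported by few, so thresholding ought to remove it. But one stray term on a small concept gives each of its pages a higher score than the whole query gives a page of a large concept. We therefore keep one translation table for each scale, and threshold each scale separately.

### 3.3. The Algorithm *MS*

The subroutine *Denoise* receives an instantiation $\widehat B$, the overlap $s$ and an accuracy $\zeta$. An *index* is a row or a column, and $\nu$ is the number of indices. Put
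$$\eta=\frac{\zeta^2}{C\log(s/\zeta)},\qquad L=\lceil\log(s/\eta)\rceil,\qquad\lambda=\frac{\eta}{sL},\qquad\delta=\eta^2 .$$
A *level* is an integer $r$ with $-2L-2\log\nu\le r\le0$.

**D1.** Mark each cell independently with probability $\eta$. Let $Z$ equal $\widehat B/\eta$ on marked cells and 0 elsewhere. Let $\widehat B'$ equal $\widehat B$ on unmarked cells and 0 elsewhere. For each index $i$, let $\widehat d_i$ be the corresponding row or column sum of $Z$.

**D2.** For each level $r$, choose a vector $a_i$ for each index so as to maximize
$$\sum_{ij}Z_{ij}\min\{X_{ij},1\}-\eta2^r\sum_{ij}\widehat d_i\widehat d_jX_{ij}-\lambda\sum_{\text{indices }i}\widehat d_i\|a_i\|_2^2.\tag{1}$$
Here $X_{ij}=\langle a_i,a_j\rangle$ for row $i$ and column $j$, and the constraints are $X_{ij}\ge0$ and $\|a_i\|_2^2\le1/\lambda$. Call the solution $X^r$.

**D3.** Let $\Omega_r$ be the set of cells for which $r$ is the largest level with $X^r_{ij}\ge1/2$. The envelope is $R_{ij}=2^r\widehat d_i\widehat d_j$ on $\Omega_r$, and 0 outside $\bigcup_r\Omega_r$.

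**D4.** For each level $r$, let $Y^r$ maximize
$$\sum_{(i,j)\in\Omega_r}\left(\widehat B'_{ij}\ln(Y_{ij}+\delta)-R_{ij}Y_{ij}\right)\tag{2}$$
over entrywise nonnegative $Y$ with $\gamma_2(Y)\le8s$. Output $\widetilde B_{ij}=R_{ij}(Y^r_{ij}+\delta)$ on $\Omega_r$, and 0 elsewhere.

For *MS* itself, put
$$\xi=\frac{\varepsilon}{100\kappa^3},\qquad\zeta=\frac\xi{\kappa^4},\qquad\tau=\frac\xi s,\qquad\theta=\frac{\kappa^3}{\varepsilon\omega}.$$
The preprocessing has three steps.

1. Run *Denoise* with accuracy $\zeta$ on $\widehat W$ and $\widehat S$, obtaining $\widetilde W$ and $\widetilde S$.

2. Among $n\times n$ matrices with $\|\Pi\|_{1\to1}\le\kappa$, minimize
$$\|\Pi\widetilde W-\widetilde W\|_1+\|\Pi\widetilde W^T\|_1 .$$
Put $\widetilde F=\Pi\widetilde S/\omega$. Row $p$ of $\Pi$ is a synthetic hub, meant to have the outgoing links of $p$ and no incoming links.

3. Let $\widetilde d_p$ be the row sums of $\widetilde W$. For $r=0,\dots,\lceil\log(n/\xi)\rceil$, put
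$$E_r=\{(p,j):\widetilde W_{pj}>\tau2^{-r}\widetilde d_p\}.$$
Choose $\ell\times n$ matrices $\Lambda^r$ to minimize
$$\Big\|\widetilde F\sum_r\Lambda^r-\widetilde W\Big\|_1+\sum_r\sum_{(p,j)\notin E_r}\big|(\widetilde F\Lambda^r)_{pj}\big|,\tag{3}$$
subject to $|\Lambda^r_{ij}|\le\kappa2^{-r}$ for all $r,i,j$, and $\sum_{r,j}|\Lambda^r_{ij}|\le\kappa$ for every term $i$.

Steps 2 and 3 are linear programs. Given a query, *MS* returns
$$w=\sum_r\mathrm{soft}_{\theta2^{-r}}\big((\Lambda^r)^T\widehat q/\omega\big).$$

### 3.4. The Main Theorem

**Theorem 3.1.** *Let $0<\varepsilon\le1/2$. Suppose the web has overlap $s$, is $\kappa$-conditioned, and satisfies $\|W\|_1\ge nd$ and $\|S\|_1\ge(n+\ell)d$, where*
$$d=s^2\min\{s,\log(n+\ell)\}\left(\frac{\kappa\log(2s)}{\varepsilon}\right)^{C}.$$
*Then MS runs in time polynomial in $n+\ell$. There are nonrandom numbers $\varepsilon_c\ge0$ and $e_p\ge0$, independent of the topic, with*
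$$\sum_cN_c\varepsilon_c\le\varepsilon N,\qquad\sum_pe_p\le\varepsilon N,$$
*such that the following hold for every topic $v$.*

*(a) If $v$ has at most $t$ nonzero coordinates and $m\ge t\,(s\kappa/\varepsilon)^{C\kappa\log(\kappa/\varepsilon)}$, then*
$$\mathbf E\|w-Av\|_1\le\varepsilon\|Av\|_1+\sum_cv_c\varepsilon_c .$$

*(b) If $v=H^Tu$, where $u$ has at most $t$ nonzero coordinates of either sign, and $m\ge800\,st\kappa^7/\varepsilon^3$, then*
$$\mathbf E\|w-Av\|_1\le\varepsilon\|Av\|_1+\sum_p|u_p|e_p .$$

Expectations are over the web, the query and the algorithm. For fixed $s,\kappa,t,\varepsilon$, the required density and query length are bounded independently of $n$, $\ell$ and $k$.

The concepts with $\varepsilon_c>\sqrt\varepsilon$ generate at most a $\sqrt\varepsilon$ fraction of the links. By (a), every mixture of $t$ other concepts is answered with expected relative error at most $\varepsilon+\sqrt\varepsilon$, even if no page resembles that mixture. Part (b) allows shorter queries. For example, if $v$ is a multiple of the hub topic of a page drawn in proportion to $d_p$, the expected relative error is at most $2\varepsilon$.

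The error also controls the ranking. For every $b$, the top $b$ pages under $w$ have total authority within $\|w-Av\|_1$ of the best $b$ pages.

The first step of *MS* is justified by the following theorem, which has no conditioning assumption.

**Theorem 3.2.** *Let $B=\sum_cx_cy_c^T$ have entries in $[0,1]$ and $\nu$ rows and columns in total. Suppose the vectors $x_c,y_c$ are nonnegative, each row lies in the support of at most $s$ of the $x_c$, and each column lies in the support of at most $s$ of the $y_c$. If $0<\zeta\le1/2$ and*
$$\|B\|_1\ge C\nu\,s^2\min\{s,\log\nu\}\,\zeta^{-12}\log^9(s/\zeta),\tag{4}$$
*then Denoise, given an instantiation of $B$, runs in time polynomial in $\nu$ and achieves $\mathbf E\|\widetilde B-B\|_1\le\zeta\|B\|_1$.*

For the lower bound, take an $n\times n$ matrix of fair coin flips and set a uniformly random $K\times K$ submatrix to all ones. The *planted biclique conjecture* states that for every fixed $\gamma\in(0,1/2)$ and $K=\lfloor n^{1/2-\gamma}\rfloor$, no randomized polynomial-time algorithm finds the submatrix with probability $1-o(1)$. See [9] for evidence.

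**Theorem 3.3.** *Assume the planted biclique conjecture, and fix $\beta>0$ and $C'>0$. No polynomial-time algorithm achieves the conclusion of Theorem 3.2 for all $s$ and $\zeta$ with (4) replaced by $\|B\|_1\ge\nu s^{2-\beta}(\zeta^{-1}\log\nu)^{C'}$.*

## 4. Discussion and Extensions

### 4.1. Limitations of the Result

1. Theorem 3.1 allows exceptional concepts. Some exception is unavoidable, because only average densities are assumed and a rare concept may produce no links at all.
2. The query length in part (a) is exponential in $\kappa$, up to logarithms, and quasipolynomial in $1/\varepsilon$. We prove a fully polynomial bound only for the topics in part (b).
3. We measure error and conditioning in $\ell_1$, whereas [1] uses $\ell_2$. Our theorem does not formally contain theirs, and we do not analyze their recursive heuristic.
4. Theorem 3.3 concerns estimation with polynomially large $s$. It is not a lower bound for well-conditioned search.
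5. The exponents of $\kappa$ and $1/\varepsilon$ are large, and we make no claim of practicality.

### 4.2. If the Answer Must Be Linear in the Query

After preprocessing, *SP* applies a fixed linear map to the query. Such a map can need $\Omega(k)$ terms, even when it is chosen with full knowledge of the model.

Give the concepts disjoint sets of authorities, and take one term for each ordered pair $(c,c')$ of distinct concepts. Column $c$ of $S_H$ spreads mass $2/3$ evenly over the terms $(c,\cdot)$ and mass $1/3$ evenly over the terms $(\cdot,c)$. Each term has two meanings, and (C2) holds with $\kappa=3$ and $\omega=1$.

**Proposition 4.1.** *For this vocabulary, let $\widehat q$ be a Bernoulli query on $v=me_c$, where $c$ is uniformly random and $m\le(k-1)/2$. Every linear map from queries to answers has expected relative $\ell_1$ error at least $2/7$.*

*Proof.* Let $e$ be the expected relative error. Let $\lambda_i(c)$ be the total score that term $i$ gives to the authorities of $c$. Let $a$ and $b$ be the averages, over ordered pairs, of $|\lambda_{(c,c')}(c)|$ and $|\lambda_{(c',c)}(c)|$. The expected score of the intended concept gives $\frac23a+\frac13b\ge1-e$.

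If $\chi$ is Bernoulli with mean $\pi\le1/2$ and independent of $U$, then $\mathbf E|U+\chi\lambda|\ge\pi|\lambda|$. Apply this to the score of each unintended concept $c'$. Taking $\chi$ to be the indicator of the term $(c',c)$ gives $e\ge a/3$. Taking the term $(c,c')$ gives $e\ge2b/3$. Hence $1-e\le5e/2$. □

### 4.3. Queries of Two or Three Terms

A very short query may be ambiguous. We can then compare the algorithm with a search engine that knows the model.

Put $F=HS_H^T/\omega$. Draw a link $(p,j)$ from the distribution $W/N$, and then draw $m$ terms independently from the normalized row $F_p$. The posterior law of $j$ given the terms is the posterior mean of the normalized correct answer. We can compute the same posterior with $\widetilde W$ and the positive part of $\widetilde F$ in place of $W$ and $F$, normalizing zero vectors to arbitrary distributions.

**Corollary 4.2.** *Under the assumptions of Theorem 3.1 on the web, for every integer $m\ge1$ the two posteriors have expected $\ell_1$ distance at most $m\varepsilon$.*

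*Proof.* The normalizations of nonnegative vectors $x\neq0$ and $y$ differ by at most $2\|x-y\|_1/\|x\|_1$. By (C2), $\|F_p\|_1\ge d_p/\kappa$. So the two joint laws of the link and the terms differ by at most
$$\big(2\|\widetilde W-W\|_1+2m\kappa\|\widetilde F-F\|_1\big)/N .$$
By Theorem 3.2 and Claim A.6, this has expectation at most $18m\xi$. By the normalization inequality again, passing to posteriors at most doubles the expected distance. □

## A. Appendix: Proofs of the Theorems

Sections A.1–A.3 prove Theorem 3.2. Sections A.4 and A.5 deduce Theorem 3.1, and Section A.6 proves Theorem 3.3.

Condition (4) forces $s,1/\zeta\le\nu$, so there are $O(\log\nu)$ levels. Programs (1) and (2) maximize concave functions with polynomial Lipschitz constants over bounded semidefinite domains with explicit interior points. The ellipsoid method [10] solves them to additive error $1/\nu$ in polynomial time. Summed over levels, this adds $O(1)$ to each use of optimality below. Since $\eta\|B\|_1\ge1$, these errors affect only constants, and we write the proofs for exact optima.

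### A.1. Cutting the Concepts into Pieces

In Sections A.1–A.3, let $N=\|B\|_1$, let $d_i$ be the row or column sum of $B$ at index $i$, and let $N_c=\|x_c\|_1\|y_c\|_1$. Rows and columns with $d_i=0$ play no role. Define the shares
$$\alpha_{ic}=\frac{x_c(i)\|y_c\|_1}{d_i},\qquad\alpha_{jc}=\frac{y_c(j)\|x_c\|_1}{d_j}.$$
They lie in $[0,1]$, and $x_c(i)y_c(j)=d_id_j\alpha_{ic}\alpha_{jc}/N_c$.

Discard concepts with $N_c<1$ and indices with $d_i<1/\eta$. For integers $0\le a,b<L$, the *piece* $Q=(c,a,b)$ is the rectangle of remaining rows with $\alpha_{ic}\in(2^{-a-1},2^{-a}]$ and remaining columns with $\alpha_{jc}\in(2^{-b-1},2^{-b}]$. We ignore empty pieces. The level of $Q$ is $\lceil-\log N_c\rceil-a-b$, which lies in the allowed range because $1\le N_c\le\nu^2$.

Let $B^Q$ be the restriction of $x_cy_c^T$ to $Q$. Let $B^r$ be the sum of the $B^Q$ of level $r$.

For each of its at most $s$ concepts, an index lies in at most $L$ pieces. Their levels are distinct and lie among $L$ consecutive integers. Call an index *active at $r$* if it lies in a piece whose level is in $[r-\log(8s/\delta),\,r]$. Each index is active at no more than $h$ levels, where $1\le h=O(L\min\{s,\log\nu\})$. Condition (4) gives
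$$N\ge\nu hs^2L^2/\eta^6.\tag{5}$$

**Claim A.1.** *We have $\sum_rB^r\le B$ entrywise, and $\|B-\sum_rB^r\|_1\le4\eta N$. On a piece $Q$ of level $r$,*
$$2^{r-3}d_id_j\le B^Q_{ij}\le2^rd_id_j .$$
*The matrix with entries $B^r_{ij}/(2^rd_id_j)$ has $\gamma_2$ norm at most $s$.*

*Proof.* There are at most $s\nu$ nonzero concepts, so the discarded ones have mass at most $s\nu\le\eta N$. The discarded indices have mass at most $\nu/\eta\le\eta N$. Shares of size at most $2^{-L}\le\eta/s$ account for mass at most $\eta d_i$ at index $i$, and so for at most $2\eta N$ in all.

On $Q$, the ratio $B^Q_{ij}/(2^rd_id_j)$ is the product of $2^a\alpha_{ic}$, $2^b\alpha_{jc}$ and a constant, each lying in $(1/2,1]$. This gives the displayed bounds. Using one coordinate per piece gives the $\gamma_2$ bound, since an index lies in at most $s$ pieces of level $r$. □

**Claim A.2.** *Let $U$ have independent entries with finite variance, and vanish outside a fixed rectangle with $\nu'$ indices. If the functions $f_{ij}$ are $\beta$-Lipschitz, then*
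$$\mathbf E\sup_{\gamma_2(X)\le\Gamma}\sum_{ij}(U_{ij}-\mathbf EU_{ij})f_{ij}(X_{ij})\le5\beta\Gamma\Big(\nu'\sum_{ij}\mathbf EU_{ij}^2\Big)^{1/2}.$$

*Proof.* By symmetrization, the left side is at most $2\,\mathbf E\sup\sum\sigma_{ij}U_{ij}f_{ij}(X_{ij})$, with independent signs $\sigma_{ij}$. Condition on $U$. Contraction and Grothendieck's inequality bound this by $4\beta\Gamma\,\mathbf E\max_{x,y}\sum\sigma_{ij}U_{ij}x_iy_j$, where $x,y$ are sign vectors. A maximum of $2^{\nu'}$ such sums has expectation at most $(2\nu'\ln2\sum U_{ij}^2)^{1/2}$. Jensen's inequality finishes the proof. □

### A.2. The Envelope

We have $\mathbf EZ=B$ and $\mathbf EZ_{ij}^2\le B_{ij}/\eta$.

**Claim A.3.** $\mathbf E\|R\|_1\le4N/\eta$.

*Proof.* For any integer $r$, let $\mathrm{OPT}_r\in[0,\|Z\|_1]$ be the optimum of (1). Put $V_r=\sum\widehat d_i\widehat d_jX^r_{ij}$. Using the solution for $r$ in the program for $r-1$ gives
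$$\mathrm{OPT}_{r-1}-\mathrm{OPT}_r\ge\eta2^{r-1}V_r .$$
These differences telescope, so $\sum_r2^rV_r\le2\|Z\|_1/\eta$. Since $X^r\ge1/2$ on $\Omega_r$, we have $\|R\|_1\le2\sum_r2^rV_r$. □

**Claim A.4.** $\mathbf E\sum_r\sum_{ij}B^r_{ij}(1-X^r_{ij})_+=O(\eta N)$.

*Proof.* The length constraints do not affect the optimum of (1). Indeed, replacing a vector with $\|a_i\|_2^2>1/\lambda$ by zero loses at most $\widehat d_i$ in the first term, gains at least $\widehat d_i$ in the third, and loses nothing in the second. We may therefore compare the optimum with solutions that violate these constraints.

Append to the optimal vectors one coordinate for each piece of level $r$, equal to 1 on the indices of that piece and 0 elsewhere. Put $Z^r_{ij}=Z_{ij}B^r_{ij}/B_{ij}$, with $0/0=0$. The first term of (1) increases by at least $\sum Z^r_{ij}(1-X^r_{ij})_+$. By optimality,
$$\sum_{ij}Z^r_{ij}(1-X^r_{ij})_+\le\sum_{Q\text{ of level }r}\Big(\eta2^r\sum_{(i,j)\in Q}\widehat d_i\widehat d_j+\lambda\sum_{\text{indices }i\text{ of }Q}\widehat d_i\Big).$$
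On a piece, $\mathbf E\,\widehat d_i\widehat d_j\le d_id_j+B_{ij}/\eta\le2d_id_j$, because $d_i\ge1/\eta$ and $B_{ij}\le d_j$. By Claim A.1, the right side summed over $r$ has expectation at most $16\eta N+2\lambda sLN=18\eta N$.

It remains to replace $Z^r$ by its mean $B^r$. Let $\nu_r$ be the number of indices active at $r$, so that $\sum_r\nu_r\le\nu h$. Apply Claim A.2 with $f(x)=-(1-x)_+$ and $\Gamma=1/\lambda$. The total expected cost is at most
$$\frac5\lambda\sum_r\sqrt{\nu_r\|B^r\|_1/\eta}\le\frac5\lambda\sqrt{\nu hN/\eta}\le5\eta N,$$
by Cauchy–Schwarz and (5). □

### A.3. Fitting within the Envelope

Call an index *good* if $\widehat d_i\ge d_i/2>0$. Define
$$Y^{*r}_{ij}=\frac{\sum_{r'\le r}B^{r'}_{ij}}{2^r\widehat d_i\widehat d_j}$$
when $i$ and $j$ are good, and $Y^{*r}_{ij}=0$ otherwise. Let $B^*_{ij}=R_{ij}Y^{*r}_{ij}$ on $\Omega_r$, and 0 elsewhere.

**Claim A.5.** *The matrix $Y^{*r}$ is feasible in (2). If $Y^{*r}_{ij}\ge\delta$, then $i$ and $j$ are active at $r$. Moreover, $\mathbf E\|B-B^*\|_1=O(\eta N)$.*

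*Proof.* On good indices,
$$Y^{*r}_{ij}=\frac{d_i}{\widehat d_i}\cdot\frac{d_j}{\widehat d_j}\sum_{r'\le r}2^{r'-r}\frac{B^{r'}_{ij}}{2^{r'}d_id_j}.$$
Claim A.1 gives $\gamma_2(Y^{*r})\le2\cdot2\cdot2s$. If $r'\le r$ is the largest level with $B^{r'}_{ij}>0$, the same formula gives $Y^{*r}_{ij}\le8s2^{r'-r}$. This proves the second statement.

We have $0\le B^*\le B$, and the missing mass has three sources. The mass outside the pieces is at most $4\eta N$. By Chebyshev's inequality, an index with $d_i>0$ fails to be good with probability at most $4/(\eta d_i)$, so such indices have expected mass at most $4\nu/\eta\le4\eta N$. Finally, on good indices $B^r_{ij}$ is omitted only if $X^r_{ij}<1/2$, and Claim A.4 bounds this mass. □

*Proof of Theorem 3.2.* Put $P=B^*+\delta R$, and let $B'$ be $B$ with the marked cells set to zero. By Claims A.3 and A.5, both $\|P-B\|_1$ and $\|P-B'\|_1$ have expectation $O(\eta N)$. Define
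$$\psi_{ij}=\ln\frac{Y^r_{ij}+\delta}{Y^{*r}_{ij}+\delta}\quad\text{on }\Omega_r,$$
and $\psi_{ij}=0$ elsewhere. Then $\widetilde B_{ij}=P_{ij}e^{\psi_{ij}}$ and $|\psi_{ij}|\le\ln(1+8s/\delta)=O(L)$.

Optimality in (2) gives $\sum\widehat B'_{ij}\psi_{ij}\ge\|\widetilde B\|_1-\|P\|_1$. Since $(e^{x/2}-1)^2\le e^x-1-x$, it follows that
$$\mathcal H:=\sum_{ij}\Big(\sqrt{\widetilde B_{ij}}-\sqrt{P_{ij}}\Big)^2\le\sum_{ij}(B'_{ij}-P_{ij})\psi_{ij}+\sum_{ij}(\widehat B'_{ij}-B'_{ij})\psi_{ij}.\tag{6}$$
The first sum has expectation $O(\eta LN)$.

For the second sum, condition on the marks and on $Z$. This fixes $R$, the sets $\Omega_r$ and the matrices $Y^{*r}$. The entries of $\widehat B'$ remain independent, with mean $B'$. Split each $\Omega_r$ into two parts.

- On cells with $Y^{*r}_{ij}<\delta$ we have $B^*\le\delta R$. The mass of $B$ on all such cells is at most $\delta\|R\|_1+\|B-B^*\|_1$. The conditional mean of $|\widehat B'_{ij}-B'_{ij}|$ is at most $2B_{ij}$, so these cells contribute $O(\eta LN)$ in expectation.

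- The other cells of $\Omega_r$ have both indices active at $r$. Apply Claim A.2 to them with $\Gamma=8s$ and $f_{ij}(y)=\ln\big((y_++\delta)/(Y^{*r}_{ij}+\delta)\big)$, which is $1/\delta$-Lipschitz. The sets $\Omega_r$ are disjoint, so the total contribution is at most
$$\frac{40s}\delta\sum_r\Big(\nu_r\sum_{(i,j)\in\Omega_r}B_{ij}\Big)^{1/2}\le\frac{40s}{\delta}\sqrt{\nu hN}\le40\eta N .$$

Thus $\mathbf E\mathcal H=O(\eta LN)$. For $a,b\ge0$ we have $|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$, and hence
$$\|\widetilde B-P\|_1\le2\sqrt{\|P\|_1\mathcal H}+\mathcal H .$$
By Cauchy–Schwarz, $\mathbf E\|\widetilde B-B\|_1=O(\sqrt{\eta L})N$. This is at most $\zeta N$ by the choice of $\eta$. □

### A.4. The Two Linear Programs

We return to the notation of Section 2, and put $F=HS_H^T/\omega$. From now on $r$ ranges over the scales in step 3 of *MS*.

Theorem 3.2 applies to $W$ and to $S=[H|A][S_H|S_A]^T$. By (C3), $\|S\|_1\le2\kappa\omega N$. So $\Delta=\|\widetilde W-W\|_1$ and $\Delta'=\|\widetilde S-S\|_1/\omega$ satisfy
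$$\mathbf E\Delta\le\zeta N,\qquad\mathbf E\Delta'\le2\kappa\zeta N .$$
By (C1), every $x\in\mathbb R^k$ satisfies
$$\|x\|_1\le\kappa\|Ax\|_1,\qquad\sum_cN_c|x_c|\le\kappa\|Hx\|_1.\tag{7}$$
Together with (C3), this gives
$$\|S_Hx\|_1\le\kappa^2\omega\|Ax\|_1,\qquad\|S_Ax\|_1\le\kappa^2\omega\|Hx\|_1.\tag{8}$$

**Claim A.6.** $\mathbf E\|\widetilde F-F\|_1\le8\xi N/\kappa$.

*Proof.* Let $U$ consist of the first $k$ rows of the left inverse in (C1). Then $\Pi^*=\overline HU$ is feasible in step 2, with $\Pi^*H=H$ and $\Pi^*A=0$. Its objective is zero when $\widetilde W$ is replaced by $W$. That replacement changes the objective of any feasible matrix by at most $3\kappa\Delta$. The computed $\Pi$ therefore satisfies
$$\|(\Pi H-H)A^T\|_1+\|\Pi AH^T\|_1\le6\kappa\Delta .$$
Now $\Pi S-\omega F=(\Pi H-H)S_H^T+\Pi AS_A^T$. Applying (8) row by row gives $\|\Pi S/\omega-F\|_1\le6\kappa^3\Delta$. Replacing $S$ by $\widetilde S$ adds at most $\kappa\Delta'$. The expected total is at most $8\kappa^3\zeta N$. □

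Let $J$ be the value of (3) at the computed matrices $\Lambda^r$, with $F,W$ in place of $\widetilde F,\widetilde W$ and the sets $E_r$ unchanged. Let $J_p$ be the contribution of row $p$.

**Claim A.7.** $\mathbf EJ\le45\xi N$.

*Proof.* Let $A^r$ keep the entries of $A$ that lie in $(2^{-r-1},2^{-r}]$, and let $T$ be the left inverse in (C2). The matrices $\Lambda^{*r}=(A^rT)^T$ are feasible, and $F\Lambda^{*r}=H(A^r)^T$. We evaluate their objective with $F,W$ in place of $\widetilde F,\widetilde W$.

Entries of $A$ that belong to no $A^r$ are at most $\xi/n$. So the first term is at most $\xi N$.

The second term is the sum of $H_{pc}A_{jc}$ over triples with $(p,j)\notin E_r$, where $r$ is the scale of $A_{jc}$. Cells with $\widetilde W_{pj}<W_{pj}/2$ contribute at most $2\Delta$. Every other such triple satisfies
$$H_{pc}A_{jc}\le W_{pj}\le2\widetilde W_{pj}\le2\tau2^{-r}\widetilde d_p\le4\tau A_{jc}\widetilde d_p .$$
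Summing over $j$, over the at most $s$ concepts with $H_{pc}>0$, and over $p$ gives at most $4\xi(N+\Delta)$.

Exchanging $F,W$ and $\widetilde F,\widetilde W$ changes the objective of any feasible point by at most $2\kappa\|\widetilde F-F\|_1+\Delta$. Hence
$$J\le\xi N+4\xi(N+\Delta)+4\Delta+4\kappa\|\widetilde F-F\|_1 .$$
Take expectations and use Claim A.6. □

### A.5. Answering the Query

Put $G^r=S_H^T\Lambda^r/\omega$ and $G=\sum_rG^r$. Then $HG^r=F\Lambda^r$. We need two bounds:
$$\sum_{r,j}|G^r_{cj}|\le\kappa^2\ \text{ for each }c,\qquad\sum_{r,j:\,(p,j)\in E_r}2^{-r}\le\frac2\tau\ \text{ for each }p.\tag{9}$$
The first follows from (C3) and the constraints on $\Lambda^r$. For the second, the geometric sum for a fixed $j$ is at most $2\widetilde W_{pj}/(\tau\widetilde d_p)$, and it is empty if $\widetilde d_p=0$.

The bias caused by thresholding is measured by
$$\Phi_\phi(v)=\sum_{r,j}\min\big\{|(v^TG^r)_j|,\ \phi2^{-r}\big\}.$$
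By (C3), $m\le\kappa\omega\|v\|_1$, and so
$$\theta\le\frac{\kappa^4\|v\|_1}{\varepsilon m}.\tag{10}$$

**Claim A.8.** *Conditional on the preprocessing,*
$$\mathbf E\|w-Av\|_1\le\|v^T(G-A^T)\|_1+\Phi_{2\theta}(v)+\tfrac\varepsilon4\|v\|_1 .$$

*Proof.* If $|\widehat z-z|\le h$, then $\mathrm{soft}_h(\widehat z)$ lies between 0 and $z$, and within $2h$ of $z$. Since soft thresholding is 1-Lipschitz and $(x-h)_+\le x^2/(4h)$, in general
$$|\mathrm{soft}_h(\widehat z)-z|\le\min\{|z|,2h\}+\frac{(\widehat z-z)^2}{4h}.$$
Apply this with $\widehat z=(\widehat q^{\,T}\Lambda^r)_j/\omega$, its mean $z=(v^TG^r)_j$, and $h=\theta2^{-r}$. The variance of $\widehat z$ is at most $\omega^{-2}\kappa2^{-r}\sum_iq_i|\Lambda^r_{ij}|$. Summed over $r$ and $j$, the variance terms give at most $\kappa^2m/(4\theta\omega^2)\le\varepsilon\|v\|_1/4$. The triangle inequality finishes the proof. □

*Proof of Theorem 3.1(b).* Put $e_p=\mathbf EJ_p$. Claim A.7 gives $\sum_pe_p\le\varepsilon N$.

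For $v=H^Tu$ we have $v^TG^r=u^TF\Lambda^r$ and $v^TA^T=u^TW$. In $\Phi_{2\theta}(v)$, bound a summand by $2\theta2^{-r}$ if $(p,j)\in E_r$ for some $p$ in the support of $u$. Otherwise bound it by $\sum_p|u_p||(F\Lambda^r)_{pj}|$. By (9),
$$\|v^T(G-A^T)\|_1+\Phi_{2\theta}(v)\le\sum_p|u_p|J_p+\frac{4\theta t}\tau .$$
By (10) and the assumption on $m$, the last term is at most $\varepsilon\|v\|_1/2$. Claim A.8 completes the proof. □

Part (a) needs a further argument, because synthesizing a single concept may take unboundedly many pages. We must show that program (3), whose objective refers only to pages, also keeps the scores of most individual concepts above the thresholds. Put
$$K=\frac1{\tau\xi},\qquad b=\lceil2\kappa\ln(1/\xi)\rceil,\qquad\phi_0=\xi K^{-b},$$
and let $\mathbf e_c$ be the $c$th unit vector.

**Lemma A.9.** $\sum_cN_c\Phi_{\phi_0}(\mathbf e_c)\le\kappa J+6\xi\kappa^3N$.

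*Proof.* Let
$$\mu(\phi)=\sum_{r,j,c}N_c|G^r_{cj}|\cdot\mathbf 1\big[|G^r_{cj}|\le\phi2^{-r}\big].$$
By (9), $\mu(\phi)\le\kappa^2N$ for all $\phi$.

Fix $\phi\le1/K$. For each pair $(r,j)$, let $g$ be column $j$ of $G^r$. Write $g=g'+g''+g'''$, where $g'$ has the entries of magnitude at most $\phi2^{-r}$, $g'''$ has those above $K\phi2^{-r}$, and $g''$ has the rest. By (7),
$$\mu(\phi)\le\kappa\sum_{r,j,p}|(Hg')_p| .$$
We always have $|(Hg')_p|\le\phi2^{-r}d_p$. Divide the triples $(r,j,p)$ into three cases.

1. $(p,j)\in E_r$. By (9), these triples contribute at most $2\phi N/\tau\le2\xi N$.

2. Some $c$ in the support of $g'''$ has $H_{pc}\ge\tau d_p$. Then $\phi2^{-r}d_p\le H_{pc}|g_c|/(\tau K)=\xi H_{pc}|g_c|$. By (9), these triples contribute at most $\xi\kappa^2N$.

3. Neither of the above holds. Then
$$|(Hg')_p|\le|(Hg)_p|+\sum_cH_{pc}|g''_c|+\sum_{c:\,H_{pc}<\tau d_p}H_{pc}|g_c| .$$
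The first terms sum to at most $J$, since $(Hg)_p=(F\Lambda^r)_{pj}$ and $(p,j)\notin E_r$. The second terms sum to at most $\mu(K\phi)-\mu(\phi)$. By (9) and the overlap bound, the third terms sum to at most $s\tau\kappa^2N=\xi\kappa^2N$.

With $D=J+4\xi\kappa^2N$, we have shown that $\mu(\phi)\le\kappa(\mu(K\phi)-\mu(\phi)+D)$. Equivalently,
$$\mu(\phi)-\kappa D\le\frac\kappa{1+\kappa}\big(\mu(K\phi)-\kappa D\big).$$
Since $(\kappa/(1+\kappa))^b\le\xi$, iterating gives $\mu(K^{-b})\le\kappa D+\xi\kappa^2N$.

Finally, for $x\ge0$,
$$\min\{x,\phi_02^{-r}\}\le x\cdot\mathbf 1[x\le K^{-b}2^{-r}]+\xi x .$$
So the sum in the lemma is at most $\mu(K^{-b})+\xi\kappa^2N\le\kappa J+6\xi\kappa^3N$. □

*Proof of Theorem 3.1(a).* Put
$$\varepsilon_c=\mathbf E\big[\|\mathbf e_c^T(G-A^T)\|_1+\Phi_{\phi_0}(\mathbf e_c)\big].$$
Applying (7) to each column of $G-A^T$ gives
$$\sum_cN_c\|\mathbf e_c^T(G-A^T)\|_1\le\kappa\|HG-W\|_1\le\kappa J .$$
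With Lemma A.9 and Claim A.7, this yields $\sum_cN_c\varepsilon_c\le96\xi\kappa^3N\le\varepsilon N$.

The function $\Phi_{2\theta}$ is subadditive. If $v_c\ge2\theta/\phi_0$, then $\Phi_{2\theta}(v_c\mathbf e_c)\le v_c\Phi_{\phi_0}(\mathbf e_c)$. Otherwise, by (9), $\Phi_{2\theta}(v_c\mathbf e_c)\le2\theta\kappa^2/\phi_0$. Claim A.8 therefore gives
$$\mathbf E\|w-Av\|_1\le\sum_cv_c\varepsilon_c+\frac{2t\theta\kappa^2}{\phi_0}+\frac\varepsilon4\|v\|_1 .$$
By (10), the middle term is at most $\varepsilon\|v\|_1/2$ once
$$m\ge\frac{4t\kappa^6}{\varepsilon^2\phi_0}=t\,(s\kappa/\varepsilon)^{O(\kappa\log(\kappa/\varepsilon))}.\qquad\square$$

### A.6. The Lower Bound

*Proof of Theorem 3.3.* Suppose such an algorithm exists. We may assume $\beta<1$. Take $\gamma=\beta/8$, and let $M$ be a planted biclique instance with hidden block $Q_1$ of side $K=\lfloor n^{1/2-\gamma}\rfloor$. We hide $Q_1$ among blocks of our own, so that the algorithm must treat it as well as it treats them.

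*Independent copies.* Put $T=\lceil20\ln n\rceil$ and $\pi=2^{-1/T}$. For each cell, draw $T$ independent Bernoulli($\pi$) bits conditioned on their product being $M_{ij}$. Given $Q_1$, this produces $T$ independent matrices. Each has independent entries, with mean $\pi+(1-\pi)\mathbf 1_{Q_1}$. We process each copy $M'$ with fresh randomness, as follows.

*Adding blocks.* Let $k=\lceil n^2/K^2\rceil$, and draw independent uniform $K\times K$ blocks $Q_2,\dots,Q_k$. Put $Z=\sum_{c=1}^k\mathbf 1_{Q_c}$ and $Z'=Z-\mathbf 1_{Q_1}$. We know $Z'$. Draw independent bits $\widehat B_{ij}$ with means
$$\min\Big\{1,\ \tfrac12\big(M'_{ij}+(1-\pi)Z'_{ij}\big)\Big\}.$$
Let $\mathcal E$ be the event that every cell lies in at most $\ln n$ blocks, and every row and column in at most $2kK/n$ blocks. By Chernoff bounds, $\mathcal E$ fails with probability smaller than any inverse polynomial.

On $\mathcal E$ the truncation at 1 has no effect. Given the blocks, $\widehat B$ is then the Bernoulli instantiation of
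$$B=\tfrac12\big(\pi\mathbf 1\mathbf 1^T+(1-\pi)Z\big),$$
whose law is symmetric in the $k$ blocks. This matrix has overlap $s=\lfloor2kK/n\rfloor+1=O(n^{1/2+\gamma})$, and $\|B\|_1\ge n^2/4$. Since $s^{2-\beta}=O(n^{1-\beta/4})$, the supposed guarantee applies with $\zeta=\ln^{-3}n$.

*Guessing a cell.* Permute the rows and columns at random, run the algorithm, and undo the permutations. Round $(2\widetilde B_{ij}-\pi)/(1-\pi)$ to the nearest integer, and call the cell *wrong* if the result is not $Z_{ij}$. If the cell is not wrong, subtracting $Z'_{ij}$ tells us whether it lies in $Q_1$.

A wrong cell has $|\widetilde B_{ij}-B_{ij}|\ge(1-\pi)/4=\Omega(1/T)$. By symmetry among cells, a fixed cell $(i,j)$ therefore satisfies
$$\Pr[\text{wrong},\ \mathcal E]=O(\zeta T).$$

Each block has one of four types, according to whether it uses row $i$ and whether it uses column $j$. Let $p_\sigma$ be the probability of type $\sigma$, and let $k_\sigma$ be the number of blocks of that type. On $\mathcal E$, for large $n$, we have $k_\sigma\le kp_\sigma\ln n$ for all four types. By symmetry among blocks,
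$$\Pr[\text{wrong},\ \mathcal E\mid Q_1\text{ has type }\sigma]=\frac{\mathbf E[k_\sigma\mathbf 1_{\text{wrong},\,\mathcal E}]}{kp_\sigma}=O(\zeta T\ln n)=o(1).$$
Since $p_\sigma\ge n^{-2}$, the failure of $\mathcal E$ adds only $o(1)$.

Because of the random permutations, the probability that the cell is wrong given $Q_1$ depends only on the type of $Q_1$. It is thus at most $1/10$ for every $Q_1$ and every cell. The $T$ runs are independent given $Q_1$, so by Hoeffding's inequality a majority vote errs on a given cell with probability at most $n^{-6}$. We recover $Q_1$ with probability $1-o(1)$, contrary to the conjecture. □
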